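# The Bakry–Émery Problem for MMD Gradient Flows: Convergence at Gaussian Targets and Traps Next to Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein gradient flow of the KL divergence converges globally whenever the target is strongly log-concave. We ask whether the same holds for the maximum mean discrepancy (MMD), and find that the answer changes exactly at the Gaussian. For a standard Gaussian target, the flow of the energy distance, or of its smoothing, converges globally at rate $1/t$. For the smoothed kernel, $\ell$ steps of noise-free descent with $N$ particles give a normalized squared error $O(1/\ell+1/N)$, with dimension-free constants. In contrast, for **every** smooth characteristic kernel, in dimension $24$ and in all dimensions $d\ge500$, there are strongly log-concave targets, with condition number arbitrarily close to one, whose flow is trapped forever from an open set of initial measures. The same holds for the energy distance in high dimension. Finally, we show that interaction-force transport (IFT) needs no assumption on the target, even for the KL energy.

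## 1 Introduction

Many sampling and generative algorithms move particles so as to decrease a discrepancy to a target measure $\pi$. When the discrepancy is the KL divergence, the Bakry–Émery theorem [4] gives a simple guarantee. If $\pi=e^{-V}dx$ and $\nabla^2V\succeq\lambda I$ with $\lambda>0$, the Wasserstein gradient flow converges globally.

Arbel et al. [3] proposed the squared MMD as the energy, since it can be computed from samples. Gladin, Dvurechensky, Mielke and Zhu [12] pointed out that this flow has no counterpart of the Bakry–Émery theorem. They responded by changing the geometry: their IFT flow can teleport mass. This leaves the original question open:

> Does the Wasserstein flow of the MMD, started from a smooth positive density, converge to every strongly log-concave target?

The condition on the initial measure matters. Atoms cannot split under a smooth velocity field, so spurious stationary points are easy to find. The issue is whether they can hold back a density.

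Global convergence is known for the Coulomb kernel on the torus [6, 7], for the distance kernel on the line [11], and for the uniform target on a closed manifold [17]. Chizat et al. [7] prove local convergence for Sobolev kernels. For distance kernels on $\mathbb R^d$, Rosenzweig, Slepčev and Wang [20] rule out global Polyak–Łojasiewicz inequalities and rates that are uniform in the initial measure. Logarajah et al. [18] show that the Gaussian-kernel particle landscape on the line becomes benign with enough particles. Spurious stable states are known for other losses, including ReLU networks of fixed width [21] and the sliced-Wasserstein loss with a heavy-tailed target [23]. None of these results decides the question above.

Our contributions are:

1. **Gaussian targets.** We prove global convergence for distance kernels, with a dimension-free bound that accounts for the time step, the number of particles and the number of target samples (Theorem 3.1).
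2. **No Bakry–Émery theorem.** We answer the question negatively for every smooth characteristic kernel and for the energy distance. The targets are arbitrarily small perturbations of isotropic Gaussians. Adding particles or reweighting them does not remove the traps (Theorem 3.2).
3. **IFT without log-concavity.** We remove the log-Sobolev assumption from the KL decay estimate of [12] (Proposition 3.3).

**Notation.** $\mathcal P_1$ is the set of probability measures on $\mathbb R^d$ with finite first moment, and $W_1$ is its Wasserstein distance. We write $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}d\sigma(x)$ and $A:B=\operatorname{tr}(A^\top B)$. The norms $\|A\|_{\rm op}$ and $\|A\|_F$ are the operator and Frobenius norms. $\mathbb P_q$ denotes the real polynomials of degree at most $q$.

## 2 Background

### 2.1 Kernels and the MMD

Let $k$ be symmetric, Lipschitz and conditionally positive definite. For a signed measure $\sigma$ with mass zero and finite first moment, put
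$$\|\sigma\|^2=\iint k\,d\sigma\,d\sigma,\qquad \mathcal K\sigma=\int k(\cdot,y)\,d\sigma(y).$$
Then $\mathrm{MMD}(\mu,\pi)=\|\mu-\pi\|$, and
$$\|\mathcal K(\mu-\pi)\|_\infty\le \operatorname{Lip}(k)W_1(\mu,\pi),\qquad \|\mu-\pi\|^2\le2\operatorname{Lip}(k)W_1(\mu,\pi).\tag{1}$$

We call $k$ a **smooth characteristic kernel** if it is $C^\infty$, each derivative of positive order is bounded, and the MMD separates $\mathcal P_1$. Translation invariance is not required. The Gaussian and inverse multiquadric kernels are examples.

The **distance kernels** are $k(x,y)=k_c(x-y)$, where
$$k_c(z)=-\sqrt{c^2+|z|^2},\qquad c\ge0 .$$
For $c>0$ they are smooth characteristic kernels. The case $c=0$ gives the energy distance, used for generative modeling in [13]. We set $\nabla k_0(0)=0$.

The identity
$$-\sqrt s=\frac1{2\Gamma(1/2)}\int_0^\infty(e^{-\lambda s}-1)\lambda^{-3/2}d\lambda\tag{2}$$
gives $k_c(z)=-c+\int(\cos\xi\cdot z-1)\,d\Lambda(\xi)$, where $\Lambda$ is radial and has a positive density. Hence $\|\sigma\|^2=\int|\hat\sigma|^2d\Lambda$. In particular, MMD convergence in $\mathcal P_1$ implies weak convergence. For $c>0$ and symmetric $A$, Taylor expansion at $z=0$ gives
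$$\int\xi\xi^\top d\Lambda=\frac Ic,\qquad \int(\xi^\top A\xi)^2d\Lambda=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}(A^2)}{c^3}.\tag{3}$$

### 2.2 Gradient flows of the MMD energy

The Wasserstein gradient flow of $\frac12\mathrm{MMD}^2(\cdot,\pi)$, with a constant preconditioner $A\succ0$, is
$$\partial_t\mu_t=\operatorname{div}(\mu_tA\nabla u_t),\qquad u_t=\mathcal K(\mu_t-\pi).\tag{4}$$
The function $u_t$ is the *witness*. A *solution* is a weakly continuous distributional solution in $\mathcal P_1$ along which the MMD does not increase. The last condition is automatic for smooth kernels. The velocity is bounded, so solutions are Lipschitz in $W_1$.

The corresponding particle descent is
$$x_i^{\ell+1}=x_i^\ell-hA\,\nabla\mathcal K(\mu^\ell-\pi)(x_i^\ell),\qquad \mu^\ell=\sum_{i=1}^N\alpha_i\delta_{x_i^\ell},\tag{5}$$
with $\alpha_i=1/N$ unless stated otherwise. For $A=I$ this is the algorithm of [3] without noise injection. The particle algorithm of [12] also updates the weights after each step.

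## 3 Global convergence and its failure

### 3.1 Gaussian targets

Let $\gamma=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $Lf=\Sigma:\nabla^2f-x\cdot\nabla f$. To allow an inexact target $\pi\in\mathcal P_1$ when $c>0$, we use the kernel Stein discrepancy
$$\mathsf S(\pi)^2=\int\Big|\int L(e^{i\xi\cdot x})\,d\pi(x)\Big|^2d\Lambda(\xi).$$
It vanishes at $\pi=\gamma$.

**Theorem 3.1 (Global convergence for Gaussian targets).** *Let $k=k_c$ and $\mathrm{KL}(\mu_0|\gamma)<\infty$.*

**(i)** *Let $\mu_t$ solve (4) with $\pi=\gamma$ and $A=\Sigma$. If $c=0$, assume that $d\ge2$ and that the density of $\mu_t$ is bounded on bounded time intervals. Then*
$$\mathrm{MMD}^2(\mu_t,\gamma)\le\frac{2\,\mathrm{KL}(\mu_0|\gamma)}t .$$
*For $c=0$, such a solution exists whenever $\mu_0$ has a bounded density.*

**(ii)** *Let $c>0$, $A=\Sigma$ and $0<h\le c/(4\|\Sigma\|_{\rm op})$. Start (5) from $N$ independent samples of $\mu_0$. Then, for every $\pi\in\mathcal P_1$ and $\ell\ge1$,*
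$$\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)\le\frac{4\,\mathrm{KL}(\mu_0|\gamma)}{h\ell}+\frac{6\operatorname{tr}\Sigma}{cN}+8\,\mathsf S(\pi)^2 .\tag{6}$$
*If $\pi$ is the empirical measure of $M$ independent samples of $\gamma$ and $c^2=\operatorname{tr}\Sigma$, then $\mathbb E\,\mathsf S(\pi)^2\le4c/M$.*

**(iii)** *Let $c>0$, $\pi=\gamma$, $A=I$ and $0<h\le c/4$. From Lebesgue-almost every initial configuration, (5) converges to a configuration with*
$$\mathrm{MMD}^2\le\frac{2\operatorname{tr}\Sigma}{cN}.$$

For isotropic targets, the choice $A=\Sigma$ only rescales time, so (i) and (ii) concern the unmodified flow and algorithm. Part (iii) covers every covariance without preconditioning, but gives no rate in time.

The proof shows that the MMD flow dissipates the KL divergence, although it contains no diffusion. Entropy was used in this way by Cozzi and Santambrogio [8] for the sliced-Wasserstein flow to a Gaussian, and by Lin and Rigollet [17] for the uniform target. Tracking the joint law of the particles is an idea of Banerjee et al. [5] for Stein variational gradient descent. Our treatment of the time step follows [14].

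### 3.2 Strongly log-concave targets

For Langevin dynamics, guarantees for Gaussians extend to well-conditioned log-concave targets. Our main result shows that this fails for MMD flows.

**Theorem 3.2 (Traps for almost Gaussian targets).** *Fix $\delta\in(0,1)$, let $A=I$, and assume one of the following:*

- **(a)** *$k$ is any smooth characteristic kernel, and $d=24$ or $d\ge500$;*
- **(b)** *$k=k_c$ with $c\ge0$, and $d$ is sufficiently large depending on $c$ and $\delta$.*

*Then there exist $\varepsilon>0$, a target $\pi=e^{-V}dx$ with $V\in C^\infty$ and*
$$(1-\delta)I\preceq\varepsilon^2\nabla^2V\preceq(1+\delta)I\quad\text{on }\mathbb R^d,\tag{7}$$
*and a compactly supported singular probability measure $\mu_*$ with the following property. For every $\eta>0$ there is $\eta'>0$ such that, whenever $W_1(\mu_0,\mu_*)+W_1(\pi',\pi)<\eta'$:*

**(i)** *Every solution of (4) with initial measure $\mu_0$ and target $\pi'$ satisfies*
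$$\sup_{t\ge0}\mathrm{MMD}(\mu_t,\mu_*)\le\eta .$$

**(ii)** *The same bound holds for the iterates of (5) started at $\mu^0=\mu_0$, with any number of particles and $h<\eta'$, provided the MMD to $\pi'$ does not increase. If all particles start within distance $\eta'$ of $\operatorname{supp}\mu_*$, the weights may also be changed arbitrarily after each step, under the same proviso.*

*In case (a), $\mu_*$ has finitely many atoms and $\varepsilon$ can be any sufficiently small number. In case (b), $\varepsilon=(d-23)^{-1/2}$.*

Taking $\eta<\frac12\mathrm{MMD}(\mu_*,\pi)$ shows that the flow stays away from its target. Every $W_1$-ball contains smooth positive densities of finite relative entropy, so the question in the introduction has a negative answer. The theorem also covers sufficiently large samples of $\mu_0$ and $\pi$, with probability tending to one.

For distance kernels, the two theorems give a sharp threshold. Condition number one guarantees global convergence, and no bound $1+\delta$ does so in all dimensions.

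**Idea of the proof.** At scales far below the bandwidth, a smooth MMD compares moments and its witness is nearly a polynomial. This is the *flat limit* familiar from kernel interpolation [10]. We therefore seek a cubature rule of degree $q$ for $\pi$ whose nodes are nondegenerate local minima of some $p\in\mathbb P_q$.

For the standard Gaussian there is no such rule. Indeed, $Lp$ also has degree at most $q$, which would force
$$0=\int Lp\,d\gamma=\sum_sw_s\Delta p(s)>0 .$$
However, this obstruction is one linear relation among derivatives at the nodes, and such relations can be fragile. In high dimension the Gaussian has cubature rules with very few nodes. After a generic, arbitrarily small displacement of these nodes, *all* relations disappear, and we can prescribe the value, gradient and Hessian of $p$ at each node. The displaced rule is exact for a slightly perturbed Gaussian, which is still strongly log-concave.

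### 3.3 The IFT geometry needs no log-concavity

For the MMD energy, [12] shows that the IFT flow converges to every target. For the KL energy it assumes a log-Sobolev inequality. That assumption can be dropped.

**Proposition 3.3 (Target-independent decay of the KL energy).** *Let $k$ be a bounded, continuous, positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. Let $\kappa=\sup_xk(x,x)>0$, and let $\pi$ be any probability measure. If $d\mu/d\pi\propto e^f$ with $f\in\mathcal H$, then*
$$\mathrm{KL}(\mu|\pi)\le\tfrac\kappa2\|f\|_{\mathcal H}^2 .\tag{8}$$
*Suppose that $\mathrm{KL}(\mu^{\ell+1/2}|\pi)\le\mathrm{KL}(\mu^\ell|\pi)$, as holds for a Wasserstein proximal step, and that $\mu^{\ell+1}$ minimizes*
$$\mathrm{KL}(\mu|\pi)+\tfrac1{2\tau}\mathrm{MMD}^2(\mu,\mu^{\ell+1/2})$$
*over all probability measures. Then, for every $\mu^0$ and $\ell\ge1$,*
$$\mathrm{KL}(\mu^\ell|\pi)\le\frac{2\kappa}\tau\Big(1+\frac\tau\kappa\Big)^{-2(\ell-1)} .$$

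Inequality (8) gives the spherical IFT Łojasiewicz inequality of [12] with constant $2\beta/\kappa$, where $\beta$ is the reaction coefficient. The proposition concerns the exact splitting scheme and says nothing about the cost of its steps.

## 4 Worked examples

**A Gaussian target.** Take $\gamma=\mathcal N(0,I_d)$, given through $M$ samples, and use the initialization $\mu_0=\mathcal N(5\cdot\mathbf 1,I_d)$ of [12]. Choose $c=\sqrt d$, the scale of the distance between samples, and $h=\sqrt d/4$. Since $\mathrm{KL}(\mu_0|\gamma)=25d/2$, estimate (6) gives, in every dimension,
$$\frac{\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)}{\sqrt d}\le\frac{200}\ell+\frac6N+\frac{32}M .$$

**An almost Gaussian target.** For $d=24$, place the minimal vectors of the Leech lattice on three concentric spheres as in Lemma A.1, displace them slightly at random, and shrink the configuration. For any smooth characteristic kernel, a suitable translate of this measure, which has $589{,}680$ atoms, is a trap for a target satisfying (7). For $d\ge500$, at most $8d^2+2d$ atoms are needed.

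## 5 Discussion

Convergence for Gaussian targets comes from an identity linking the kernel to the Ornstein–Uhlenbeck operator. Curvature bounds on the target cannot replace it. Theorem 3.2(ii) also locates the advantage of the IFT flow: it creates mass away from the current support, which reweighting existing particles cannot do.

The negative result is qualitative. The MMD between the trap and the target is very small, and we do not estimate the size of the trapped set. We do not show that a standard Gaussian initialization is trapped. That question remains open, as does the smallest dimension in which a log-concave target can have a trap.

## A Appendix: proofs

### A.1 Proof of Theorem 3.1

**The basic inequality.** Let $c>0$, $\sigma=\mu-\pi$ and $u=\mathcal K\sigma$. Put
$$\mathcal I(\sigma)=\int\xi^\top\Sigma\xi\,|\hat\sigma|^2d\Lambda=-\int\Sigma:\nabla^2u\,d\sigma .$$
We have $z\cdot\nabla k_c(z)=k_c(z)+c^2(c^2+|z|^2)^{-1/2}$. The last term is a positive definite kernel, being a mixture of Gaussians. Symmetrizing gives
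$$\int x\cdot\nabla u\,d\sigma=\tfrac12\iint(x-y)\cdot\nabla k_c(x-y)\,d\sigma\,d\sigma\ge\tfrac12\|\sigma\|^2 .$$
Since $u(x)=\int\operatorname{Re}(e^{i\xi\cdot x}\hat\sigma)\,d\Lambda$, Cauchy–Schwarz gives $\int Lu\,d\pi\le\mathsf S(\pi)\|\sigma\|$. Therefore
$$\int Lu\,d\mu\le-\mathcal I(\sigma)-\tfrac12\|\sigma\|^2+\mathsf S(\pi)\|\sigma\| .\tag{9}$$
The same representation and (3) give the pointwise bounds
$$|\nabla u|^2\le\|\sigma\|^2/c,\qquad\|\nabla^2u\,\Sigma^{1/2}\|_F^2\le\mathcal I(\sigma)/c .\tag{10}$$
We also use
$$-(c^2+|z|^2)^{-1/2}I\preceq\nabla^2k_c(z)\preceq0 .\tag{11}$$

**Proof of (i).** The velocity is bounded and $C^1$ in space, with derivative bounded on bounded time intervals. For $c=0$ this follows from (11), the density bound, and the local integrability of $|z|^{-1}$ for $d\ge2$. Thus $\mu_t$ is the image of $\mu_0$ under a flow of diffeomorphisms. Liouville's formula gives
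$$\mathrm{KL}(\mu_t|\gamma)-\mathrm{KL}(\mu_0|\gamma)=\int_0^t\!\!\int Lu_s\,d\mu_s\,ds\le-\tfrac12\int_0^t\|\mu_s-\gamma\|^2ds .$$
The inequality follows from (9). It extends to $c=0$ by dominated convergence for each fixed $\mu_s$. Since the KL divergence is nonnegative and the MMD is nonincreasing, the bound follows.

For existence at $c=0$, take the solutions with $c>0$. By (11), the divergence of their velocity is at least $-\operatorname{tr}\Sigma\,\||\cdot|^{-1}*\gamma\|_\infty$. Their densities are therefore at most $e^{Ct}\|\mu_0\|_\infty$, uniformly in $c$. Their velocities are uniformly bounded, so a subsequence converges in $W_1$, locally uniformly in time. Since $\nabla k_c\to\nabla k_0$ boundedly and uniformly away from the origin, the limit is a solution.

**Proof of (ii).** For $X=(x_1,\dots,x_N)$, let $\mu_X$ be its empirical measure and $F(X)=\frac N2\|\mu_X-\pi\|^2$. With $\sigma=\mu_X-\pi$ and $u=\mathcal K\sigma$,
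$$\nabla_iF=\nabla u(x_i),\qquad\nabla_i\nabla_jF=\delta_{ij}\nabla^2u(x_i)-\tfrac1N\nabla^2k_c(x_i-x_j).\tag{12}$$
By (11), $\|\nabla^2F\|_{\rm op}\le2/c$.

Let $\rho=\|\Sigma\|_{\rm op}$, and let $H$ have the blocks $\Sigma^{1/2}(\nabla_i\nabla_jF)\Sigma^{1/2}$. Then $\|hH\|_{\rm op}\le\frac12$. Hence one step of (5) is a diffeomorphism of $\mathbb R^{Nd}$ that does not increase $F$. Its Jacobian determinant is $\det(I-hH)$, and
$$-\log\det(I-hH)\le h\operatorname{tr}H+h^2\|H\|_F^2 .$$
From (10)–(12),
$$\operatorname{tr}H=\sum_i\Sigma:\nabla^2u(x_i)+\frac{\operatorname{tr}\Sigma}c,\qquad\|H\|_F^2\le\frac{2N\rho\,\mathcal I(\sigma)}c+\frac{2\rho\operatorname{tr}\Sigma}{c^2}.$$
The step changes $\frac12\sum_ix_i^\top\Sigma^{-1}x_i$ by at most
$$-h\sum_ix_i\cdot\nabla u(x_i)+\frac{h^2N\rho}{2c}\|\sigma\|^2 .$$

Let $\mathcal E_\ell=N^{-1}\mathrm{KL}(\operatorname{Law}(X^\ell)\,|\,\gamma^{\otimes N})$ and $\sigma_\ell=\mu^\ell-\pi$. The change of variables formula, (9) and $h\rho\le c/4$ give
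$$\begin{aligned}
\frac{\mathcal E_{\ell+1}-\mathcal E_\ell}h
&\le\mathbb E\Big[-\tfrac12\mathcal I(\sigma_\ell)-\tfrac38\|\sigma_\ell\|^2+\mathsf S(\pi)\|\sigma_\ell\|\Big]+\frac{3\operatorname{tr}\Sigma}{2cN}\\
&\le-\tfrac14\mathbb E\|\sigma_\ell\|^2+2\mathsf S(\pi)^2+\frac{3\operatorname{tr}\Sigma}{2cN}.
\end{aligned}$$
Sum over the steps. Since $\mathcal E_0=\mathrm{KL}(\mu_0|\gamma)$, $\mathcal E_\ell\ge0$ and $\|\sigma_\ell\|$ is nonincreasing, we obtain (6).

Under $\gamma$, the function $L(e^{i\xi\cdot x})$ has mean zero and second absolute moment $(\xi^\top\Sigma\xi)^2+\xi^\top\Sigma\xi$. For an empirical target, (3) therefore gives
$$M\,\mathbb E\,\mathsf S(\pi)^2\le3(\operatorname{tr}\Sigma)^2/c^3+\operatorname{tr}\Sigma/c ,$$
which equals $4c$ when $c^2=\operatorname{tr}\Sigma$.

**Proof of (iii).** The function $F$ is real analytic, because $k_c$ extends holomorphically, with linear growth, to a strip around $\mathbb R^d$. It is also coercive. Indeed, suppose $R=\max_i|x_i|\to\infty$. Along a subsequence, $R^{-1}\|\mu_X-\gamma\|^2$ converges to the squared $k_0$-MMD between $\delta_0$ and a measure with an atom on the unit sphere. This limit is positive.

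The iterates are therefore bounded. We use two facts about gradient descent with step below $1/\operatorname{Lip}(\nabla F)$:

- For analytic $F$, bounded iterates converge to a critical point [1].
- The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [16].

At any other limit, (12) gives $\nabla u(x_i)=0$ and $\nabla^2u(x_i)\succeq-I/(cN)$. Hence $\int Lu\,d\mu_X\ge-\operatorname{tr}\Sigma/(cN)$, and (9) concludes the proof. ∎

### A.2 Proof of Theorem 3.2

Call a finite set $S\subset\mathbb R^n$ **$q$-free** if values, gradients and Hessians can be prescribed arbitrarily on $S$ by a polynomial in $\mathbb P_q$. Let $J=\binom{n+2}2$ be the number of conditions at one point.

**Lemma A.1 (Small Gaussian cubature rules).** *Let $(n,q)=(24,11)$, or let $n\ge500$ and $q=5$. There is a probability measure with $N$ atoms and the same moments as $\mathcal N(0,I_n)$ up to degree $q$, where*
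$$(N+J)J\le\dim\mathbb P_q .\tag{13}$$

*Proof.* The $196{,}560$ minimal vectors of the Leech lattice form a spherical $11$-design [9]. That is, they average polynomials of degree at most $11$ exactly over their sphere. Choose the direction uniformly among them. Independently, choose the squared radius from the three-point Gauss rule for the $\chi^2_{24}$ law, which is exact to degree five. The result is exact to degree $11$ and has $N=589{,}680$. Here $J=325$, and
$$(N+J)J=191{,}751{,}625<417{,}225{,}900=\binom{35}{11}.$$

For $q=5$ we use the Stroud–Secrest rule [22], thinned by a code as in Kuperberg [15]. Pick distinct $t_1,\dots,t_n$ in a finite field $\mathbb F$ of characteristic two with $n\le|\mathbb F|<2n$. Set
$$\omega_i=\pm(-1)^{\operatorname{Tr}(at_i+bt_i^3)},$$
where $a,b\in\mathbb F$ and the common sign are independent and uniform.

Every product of between one and five distinct $\omega_i$ has mean zero. Odd products vanish because of the sign. An even product has mean zero unless $\sum t_i=\sum t_i^3=0$. This is impossible for two distinct elements. For four distinct elements with sum zero, $\sum t_i^3=(t_1+t_2)(t_1+t_3)(t_2+t_3)\ne0$.

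With probability $\big(\frac{n-2}{n+2}\big)^2$, let $Z=\sqrt{\frac{n+2}{n-2}}\,\omega$. Otherwise, let $Z$ be uniform on the $2n$ points $\pm\sqrt{(n+2)/2}\,e_i$. Then
$$\mathbb EZ_i^2=1,\qquad\mathbb EZ_i^4=3,\qquad\mathbb EZ_i^2Z_j^2=1\quad(i\ne j),$$
and all other nonconstant monomials of degree at most five have mean zero. There are $N\le8n^2+2n$ atoms. Since $\dim\mathbb P_5/J=(n+5)(n+4)(n+3)/60$, condition (13) follows from $n^2-498n-163\ge0$. ∎

The next lemma is a case of a theorem of Nenashev [19]. The argument is related to that of Ådlandsvik [2]. We include a proof.

**Lemma A.2 (Generic sets are free).** *Under (13), almost every $N$-tuple of points in $\mathbb R^n$ is $q$-free.*

*Proof.* Let $T_x\subset\mathbb P_q^*$ be the $J$-dimensional span of the derivatives of order at most two at $x$. A tuple is $q$-free exactly when the sum of its spaces $T_x$ is direct.

Identify $\mathbb P_q$ with the forms of degree $q$ in $n+1$ variables. Then $GL_{n+1}(\mathbb R)$ acts irreducibly on $\mathbb P_q^*$. It moves the spaces $T_x$ according to its projective action on the points $x$.

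Let $x_0,x_1,\dots$ be independent standard Gaussian points. The dimension of $T_{x_1}+\dots+T_{x_m}$ is the rank of a matrix with polynomial entries, so it is almost surely constant. The same is then true of
$$a_m=\dim\big(T_{x_0}\cap(T_{x_1}+\dots+T_{x_m})\big),$$
and $a_m$ is nondecreasing in $m$.

Suppose $0<a_m=a_{m+1}$. By inclusion and equality of dimensions, almost surely
$$T_{x_0}\cap\sum_{i=1}^mT_{x_i}=T_{x_0}\cap\sum_{i=1}^{m+1}T_{x_i}=T_{x_0}\cap\sum_{i=2}^{m+1}T_{x_i}.$$
After $m$ repetitions, this space equals $T_{x_0}\cap\sum_{i=m+1}^{2m}T_{x_i}$. Conditioning on $x_0,\dots,x_m$ shows that the subspace
$$W=\{v:\ v\in T_{y_1}+\dots+T_{y_m}\text{ for almost every }(y_1,\dots,y_m)\}$$
is nonzero. Projective maps preserve null sets, so $W$ is invariant. Hence $W=\mathbb P_q^*$, and $mJ\ge\dim\mathbb P_q$.

If the lemma failed, then $a_{N-1}>0$. Two consecutive terms among $a_{N-1},\dots,a_{N-1+J}\in\{1,\dots,J\}$ would be equal. This would give $(N+J-2)J\ge\dim\mathbb P_q$, contradicting (13). ∎

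We now pass from polynomials to kernels. Let $g$ be the standard Gaussian density on $\mathbb R^n$, let $B=\{|y|\le\frac12\}$, and let $Y\supset B$ be convex.

**Lemma A.3 (Flat limit).** *Let $S$ be $q$-free, with probability weights $w_s$, and put*
$$e=\max_{|\beta|\le q}\Big|\sum_sw_ss^\beta-\int z^\beta g\,dz\Big| .$$
*Suppose that, as $\varepsilon\to0$, possibly along a sequence:*

1. *The functions $\bar k_\varepsilon$ on $B\times Y$ have continuous, uniformly bounded derivatives of orders $1$ to $2q+2$.*
2. *The matrices $\big(\partial_y^\alpha\partial_{y'}^\beta\bar k_\varepsilon(0,0)\big)_{1\le|\alpha|,|\beta|\le q}$ converge to an invertible matrix $G$.*
3. *The probability densities $\nu_\varepsilon$ on $\varepsilon^{-1}Y$ are smooth on the closed unit ball and converge there to $g$ in $C^2$. All their moments converge to those of $g$.*

*Then for small $\varepsilon$ there is a smooth $\varphi$, supported in the unit ball, with $\int\varphi\nu_\varepsilon=0$ and $\|\varphi\|_{C^2}\le C_0(n,q)\,e+o(1)$, such that*
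$$\bar u(y)=\sum_sw_s\bar k_\varepsilon(y,\varepsilon s)-\int\bar k_\varepsilon(y,\varepsilon z)(1+\varphi(z))\nu_\varepsilon(z)\,dz$$
*is constant on $\varepsilon S$ and satisfies $\nabla\bar u=0$ and $\nabla^2\bar u=\varepsilon^{2q-1}I$ there.*

*Proof.* For $1\le|\beta|\le q$, fix smooth functions $\phi_\beta$, compactly supported in the open unit ball, with $\int z^\alpha\phi_\beta=\delta_{\alpha\beta}$ for $0\le|\alpha|\le q$. Given a vector $a=(a_\beta)$, set
$$b_\beta=\sum_sw_ss^\beta-\int z^\beta\nu_\varepsilon\,dz-\beta!\,\varepsilon^{q+1-|\beta|}a_\beta,\qquad\varphi=\nu_\varepsilon^{-1}\sum_\beta b_\beta\phi_\beta .$$
The signed measure $\sigma_a=\sum_sw_s\delta_s-(1+\varphi)\nu_\varepsilon$ has mass zero and moments
$$\int z^\beta d\sigma_a=\beta!\,\varepsilon^{q+1-|\beta|}a_\beta .$$
Moreover, $\int|z|^{q+1}d|\sigma_0|\le C$ and $\int|z|^{q+1}d|\sigma_a-\sigma_0|\le C\varepsilon|a|$. Constants $C$ may depend on $S$, but not on $\varepsilon$ or $a$.

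Expand $\partial_y^\alpha\bar k_\varepsilon(y,\cdot)$ to order $q$ at the origin. For $1\le|\alpha|\le q+1$ and $y\in B$,
$$\partial^\alpha\bar u(y)=\varepsilon^{q+1}\Big[\sum_\beta\partial_y^\alpha\partial_{y'}^\beta\bar k_\varepsilon(y,0)\,a_\beta+r_\alpha(y;a)\Big].\tag{14}$$
The remainder is affine in $a$, with $|r_\alpha(y;0)|\le C$ and $|r_\alpha(y;a)-r_\alpha(y;0)|\le C\varepsilon|a|$.

Given $p\in\mathbb P_q$, impose the equations
$$\partial^\alpha\bar u(0)=\varepsilon^{2q+1-|\alpha|}\partial^\alpha p(0),\qquad1\le|\alpha|\le q .$$
After division by $\varepsilon^{q+1}$, this is a linear system for $a$ with matrix $G+o(1)$. Its right side is at most $C(1+|p|)$, for any fixed norm on $\mathbb P_q$. The solution $a(p)$ is thus affine in $p$, with $|a(p)|\le C(1+|p|)$.

For this choice of $a$, define
$$U_p(z)=p(0)+\varepsilon^{-2q-1}\big(\bar u(\varepsilon z)-\bar u(0)\big).$$
Its Taylor polynomial of degree $q$ at the origin is $p$. By (14), its derivatives of order $q+1$ are at most $C\varepsilon(1+|p|)$. Hence, on a fixed ball containing $S$,
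$$\|U_p-p\|_{C^2}\le C\varepsilon(1+|p|).$$

Since $S$ is $q$-free, the linear map $p\mapsto(p(s),\nabla p(s),\nabla^2p(s))_{s\in S}$ is onto. The affine map $p\mapsto(U_p(s),\nabla U_p(s),\nabla^2U_p(s))_{s\in S}$ is an $O(\varepsilon)$ perturbation of it. For small $\varepsilon$ there is therefore a $p$, bounded uniformly in $\varepsilon$, with
$$U_p=0,\qquad\nabla U_p=0,\qquad\nabla^2U_p=I\qquad\text{on }S .$$
These are the required properties of $\bar u$. Finally, $a(p)$ is bounded, so $|b_\beta|\le e+o(1)$. This gives the bound on $\varphi$. ∎

**Step 1: the nodes.** In case (a), take $n=d$ and the corresponding $q$ from Lemma A.1. In case (b), take $(n,q)=(24,11)$. By Lemma A.2, an arbitrarily small displacement of the cubature nodes gives a $q$-free set $S$. We keep the weights, so $e$ is as small as we wish. Fix $S$ with $C_0e$ a sufficiently small multiple of $\delta$.

**Step 2: the target in case (a).** We first claim that
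$$G(x)=\big(\partial_x^\alpha\partial_{x'}^\beta k(x,x')|_{x'=x}\big)_{1\le|\alpha|,|\beta|\le q}$$
is invertible at some point $x_0$.

Suppose not. On a ball where its rank is maximal, there is a smooth nowhere vanishing vector field $a(x)\in\ker G(x)$. Let $P=\sum_\alpha a_\alpha\partial^\alpha$. The form defined by $k$ is positive semidefinite on compactly supported distributions that annihilate constants. Cauchy–Schwarz thus gives $P_xP_{x'}k(x,x')=0$ for $x,x'$ in the ball. Choose a test function $\psi$ in the ball with $P^*\psi\ne0$. Then $P^*\psi\,dx$ is a nonzero measure of mass zero and MMD norm zero. This is impossible for a characteristic kernel.

Apply Lemma A.3 with $Y=\mathbb R^d$, $\nu_\varepsilon=g$ and $\bar k_\varepsilon(y,y')=k(x_0+y,x_0+y')$. With $y(x)=x-x_0$, define
$$\pi=\big(1+\varphi(y(x)/\varepsilon)\big)\,\mathcal N(x_0,\varepsilon^2I_d),\tag{15}$$
and let $\mu_*=\sum_sw_s\delta_{x_0+\varepsilon s}$.

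**Step 3: the target in case (b).** Write $x=(v,w)\in\mathbb R^{23}\times\mathbb R^m$ and $r=|w|$. Put
$$\varepsilon=m^{-1/2},\qquad x_0=0,\qquad y(x)=\big(v,\sqrt2(r-1)\big)\in Y=\{y_{24}\ge-\sqrt2\}.$$
Let $\nu_\varepsilon$ be the density of $y(x)/\varepsilon$ under $\mathcal N(0,\varepsilon^2I_d)$. Its first $23$ coordinates are standard Gaussian, and the last is an independent copy of $\sqrt2(\chi_m-\sqrt m)$. The explicit $\chi_m$ density and Gaussian concentration give hypothesis 3 of Lemma A.3.

For independent uniform unit vectors $\omega,\omega'\in\mathbb R^m$, define
$$\bar k_\varepsilon(y,y')=\mathbb E\,k_c(v-v',\,r\omega-r'\omega').$$
Put $\theta=\omega\cdot\omega'$. The argument of $k_c$ has norm at least $r\sqrt{1-\theta^2}$, and $r\ge\frac12$ for $y\in B$. Derivatives of $k_c$ of order $j\ge1$ along unit vectors are bounded by $C_j|z|^{1-j}$, independently of the dimension. The density of $\theta$ is proportional to $(1-\theta^2)^{(m-3)/2}$, so every fixed negative moment of $1-\theta^2$ stays bounded as $m\to\infty$. This proves hypothesis 1.

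Since $\theta\to0$ in probability, $\bar k_\varepsilon$ converges pointwise to
$$\bar k(y,y')=-\big(c^2+|v-v'|^2+r^2+r'^2\big)^{1/2}.$$
By the derivative bounds, its derivatives up to order $2q$ converge near the origin as well.

Let $P$ be a nonzero combination of derivatives of positive order at $y=0$. By (2) and the Fourier representation of the Gaussian,
$$P_yP_{y'}\bar k=\int\big|P(e^{i\xi\cdot v-\lambda r^2})\big|^2\,dQ(\xi,\lambda),$$
where $Q$ has a positive density on $\mathbb R^{23}\times(0,\infty)$. In the coordinates $(v,r^2)$, the expression inside the modulus is $e^{-\lambda}$ times a nonzero polynomial in $(\xi,\lambda)$. The integral is therefore positive, which proves hypothesis 2.

Apply Lemma A.3 and define $\pi$ by (15). Let $\mu_*$ be the mixture, with weights $w_s$, of the uniform measures on the spheres $\{y(x)=\varepsilon s\}$. Rotation invariance in $w$ gives $\mathcal K(\mu_*-\pi)=\bar u\circ y$ on $y^{-1}(B)$. This identity also holds in case (a).

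**Step 4: log-concavity.** In both cases, $\pi$ is a probability measure with a smooth positive density. The first two derivatives of $y$ are bounded in operator norm by an absolute constant on $\{|y|\le\varepsilon\}$. Hence
$$\|\varepsilon^2\nabla^2V-I\|_{\rm op}=\varepsilon^2\big\|\nabla^2\log(1+\varphi(y/\varepsilon))\big\|_{\rm op}\le C\|\varphi\|_{C^2},$$
with $C$ absolute. By Step 1, this gives (7) for small $\varepsilon$.

**Step 5: a barrier.** Let $u_*$ be $\mathcal K(\mu_*-\pi)$ minus its constant value on $\operatorname{supp}\mu_*$. It is bounded by (1). Choose small disjoint open balls around the points of $\varepsilon S$, with closures in the interior of $B$, on which $\bar u$ is uniformly convex. Let $O$ be the preimage of their union under $y$. On $O$ we have $u_*\ge0$, and $\nabla u_*\ne0$ wherever $u_*>0$.

Fix $b>0$ so small that $\{x\in O:u_*\le2b\}$ is compact. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $[0,b]$ and to $0$ on $[2b,\infty)$. Put
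$$\chi=\mathbf 1_O\,\zeta(u_*),\qquad E=\{x\in O:\ b/2\le u_*\le2b\}.$$

After decreasing $\eta$, there is $a_0>0$ such that
$$\nabla u_*\cdot\nabla\mathcal K(\mu-\pi')\ge a_0\ \text{ on }E\qquad\text{if }\|\mu-\mu_*\|\le\eta\text{ and }W_1(\pi',\pi)\le\eta .\tag{16}$$
For smooth kernels, this follows from (1) and the Cauchy–Schwarz bound $|\nabla\mathcal K\sigma|\le C\|\sigma\|$. For $k_0$, the measures $\mu_*$ and $\pi$ have no atoms, and $\nabla k_0$ is bounded and continuous off the origin. Weak convergence $(\mu,\pi')\to(\mu_*,\pi)$ therefore gives $\nabla\mathcal K(\mu-\pi')\to\nabla u_*$ uniformly on the compact set $E$.

Next suppose that $\mu$ satisfies
$$\|\mu-\pi'\|\le\|\mu_0-\pi'\|,\qquad\int\chi\,d\mu\ge\int\chi\,d\mu_0 .\tag{17}$$
Expanding the square gives
$$\|\mu-\mu_*\|^2=\|\mu-\pi'\|^2-\|\mu_*-\pi'\|^2-2\int u_*\,d\mu-2\int\mathcal K(\pi-\pi')\,d(\mu-\mu_*).$$
Since $u_*\ge-\|u_*\|_\infty(1-\chi)$, the right side is at most
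$$\|\mu_0-\pi'\|^2-\|\mu_*-\pi'\|^2+2\|u_*\|_\infty\int(1-\chi)\,d\mu_0+4\operatorname{Lip}(k)W_1(\pi,\pi').$$
This tends to zero with $\eta'$, by (1) and because $\chi$ is Lipschitz and equals one on $\operatorname{supp}\mu_*$. Choose $\eta'\le\eta$ so that
$$(17)\ \Longrightarrow\ \|\mu-\mu_*\|\le\eta/2 .\tag{18}$$

**Step 6: trapping.** By (18), $\|\mu_0-\mu_*\|\le\eta/2$. As long as $\|\mu_t-\mu_*\|\le\eta$, inequality (16) gives
$$\frac d{dt}\int\chi\,d\mu_t=-\int_E\zeta'(u_*)\,\nabla u_*\cdot\nabla\mathcal K(\mu_t-\pi')\,d\mu_t\ge0 .$$
Thus (17) holds, and (18) improves the bound to $\eta/2$. By continuity in time, the distance never reaches $\eta$. This proves (i).

For (ii), suppose $\|\mu^\ell-\mu_*\|\le\eta$, and let $x^+$ be the image of $x$ under one step. The velocity is uniformly bounded, and $u_*$ is $C^2$ on $O$. If $\eta'$, and hence $h$, is small enough, then:

- for $x\in E$, we have $x^+\in O$ and $u_*(x^+)\le u_*(x)$, by (16);
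- for $x\in O$ with $u_*(x)<b/2$, we have $\chi(x^+)=1$;
- for all other $x$, we have $\chi(x)=0$.

Hence $\chi(x^+)\ge\chi(x)$ everywhere. With fixed weights, (17) passes to $\mu^{\ell+1}$, and (18) closes the induction. If every particle starts in $\{\chi=1\}$, which is a neighborhood of $\operatorname{supp}\mu_*$, then every particle stays there. In that case $\int\chi\,d\mu^{\ell+1}=1$ for any choice of weights, and the same induction applies. ∎

### A.3 Proof of Proposition 3.3

Pinsker's inequality gives $\|\nu-\nu'\|^2\le2\kappa\,\mathrm{KL}(\nu|\nu')$. If $d\mu/d\pi\propto e^f$, then
$$\mathrm{KL}(\mu|\pi)=\int f\,d(\mu-\pi)-\mathrm{KL}(\pi|\mu)\le\|f\|_{\mathcal H}\|\mu-\pi\|-\frac{\|\mu-\pi\|^2}{2\kappa}\le\frac\kappa2\|f\|_{\mathcal H}^2 .$$

Write $\mu^-=\mu^{\ell+1/2}$ and $\mu^+=\mu^{\ell+1}$. The minimizer $\mu^+$ exists because KL sublevel sets are weakly compact and the MMD is weakly continuous. Comparison with $\pi$ gives $\mathrm{KL}(\mu^+|\pi)\le2\kappa/\tau$.

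Let $f=\mathcal K(\mu^--\mu^+)/\tau$. By convexity along segments, $\mu^+$ also minimizes $\mathrm{KL}(\mu|\pi)-\int f\,d\mu$. The Gibbs variational principle gives $d\mu^+/d\pi\propto e^f$. Therefore
$$\begin{aligned}
\mathrm{KL}(\mu^-|\pi)&=\mathrm{KL}(\mu^+|\pi)+\int f\,d(\mu^--\mu^+)+\mathrm{KL}(\mu^-|\mu^+)\\
&\ge\mathrm{KL}(\mu^+|\pi)+\Big(\tau+\frac{\tau^2}{2\kappa}\Big)\|f\|_{\mathcal H}^2\ \ge\ \Big(1+\frac\tau\kappa\Big)^2\mathrm{KL}(\mu^+|\pi),
\end{aligned}$$
where the last step uses (8). Iterating proves the claim. ∎

## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
2. B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.*, 1987.
3. M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.
4. D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
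5. S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.
6. S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *SIAM J. Math. Anal.*, 2025.
7. L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
8. G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM J. Imaging Sci.*, 2025.
9. P. Delsarte, J.-M. Goethals, J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.
10. T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.
11. R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498.
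12. E. Gladin, P. Dvurechensky, A. Mielke, J.-J. Zhu. Interaction-force transport gradient flows. *NeurIPS*, 2024. arXiv:2405.17075.
13. J. Hertrich, C. Wald, F. Altekrüger, P. Hagemann. Generative sliced MMD flows with Riesz kernels. *ICLR*, 2024.
14. A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.
15. G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.*, 2006.
16. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
17. Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
18. T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
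19. G. Nenashev. A note on Fröberg's conjecture for forms of equal degrees. *C. R. Math.*, 2017.
20. M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.
21. I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
22. A. H. Stroud, D. Secrest. Approximate integration formulas for certain spherically symmetric regions. *Math. Comp.*, 1963.
23. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.
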